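# On the Characterization and Separation of Minimal Inequalities for Mixed Integer Conic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We characterize the $\mathcal K$-minimal and the extreme inequalities of disjunctive conic sets whose right hand sides are the mixed integer points of a polyhedron. The characterization holds for every regular cone $\mathcal K$ and arbitrary real data, and it requires neither boundedness nor a constraint qualification. We show that both properties are determined by finitely many continuous conic programs, in which the integer variables range over rational affine subspaces. With $\ell$ integer variables, $2^\ell$ of these programs suffice for $\mathcal K$-minimality, and this bound is sharp. We then consider rational data, with $\ell$ and a rationally defined semialgebraic cone fixed. In this fixed dimension, we recognize $\mathcal K$-minimal and extreme inequalities in polynomial time. We also solve the separation problem for the closed convex hull exactly, by an extreme inequality, in polynomial time. The hull need not be bounded or semialgebraic.

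**Keywords** Minimal inequalities · Extreme inequalities · Separation · Mixed integer conic programming

## 1 Introduction

Let $\mathcal K$ be a regular (closed, convex, pointed and full-dimensional) cone in a Euclidean space $E$, let $A:E\to\mathbb R^m$ be linear, and let $Q\subseteq\mathbb R^m$ be a polyhedron. We study the disjunctive conic set
$$
S=\mathcal S(A,\mathcal K,\mathcal B)=\{x\in\mathcal K: Ax\in\mathcal B\},\qquad \mathcal B=\{b\in Q: b_1,\dots,b_\ell\in\mathbb Z\},\tag{1}
$$
which we assume to be nonempty. This form includes the feasible set of every Mixed Integer Conic Program (MICP) in standard form. We ask which valid inequalities for $S$ cannot be strengthened, and how to find one that cuts off a given point.

For Mixed Integer Linear Programs (MILPs) the answers are classical. Minimal inequalities were characterized by Jeroslow [11] for bounded problems, by Blair [5] for rational data, and by Johnson [12] for finite lists of right hand sides. With rational data the hull is a polyhedron [19]. Lenstra's algorithm [17] and the ellipsoid method [10] then give exact separation by facets in fixed dimension.

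Kılınç-Karzan [14] defined $\mathcal K$-minimal inequalities for general regular cones, and gave necessary conditions and separate sufficient conditions for minimality. The necessary conditions lead to $\mathcal K$-sublinear inequalities. Kılınç-Karzan and Steffy [15] showed that over $\mathbb R^n_+$ these inequalities and nonnegativity describe the closed hull, and they related them to cut-generating functions [7]. They also showed that over the second-order cone $\mathcal L^n$, $n\ge3$, every valid inequality is sublinear. Sublinearity therefore says nothing about minimality for the most common nonlinear cone. Finer descriptions are available for two-term disjunctions on $\mathcal L^n$ [16], and separation over finite conic disjunctions is studied in [18].

The set (1) is in general an infinite disjunction, and this is the main difficulty. An inequality can be $\mathcal K$-minimal for $S$ although it has no tight point and is minimal for no bounded part of $S$ (Example 1). The hull need not be semialgebraic either, as $\{x: x_2\ge x_1^2,\ x_1\in\mathbb Z\}$ shows, so quantifier elimination cannot be applied to it.

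We prove three results.

1. For every regular cone and real data, the minimality and extremality of a valid inequality for (1) are determined by finitely many continuous conic sets (Theorem 1).
2. Under the same assumptions, both properties have necessary and sufficient conditions in terms of the dual solutions of these sets. For minimality, at most $2^\ell$ sets are needed (Theorem 2). Corollaries 1 and 2 give explicit forms of the condition and relate it to sublinearity.
3. For rational data, fixed $\ell$ and a fixed semialgebraic cone defined over $\mathbb Q$, both properties can be recognized in polynomial time (Theorem 3). Exact separation by extreme inequalities also takes polynomial time (Theorem 4).

Unlike [14,15], we do not allow an arbitrary set $\mathcal B$, because our proofs use its lattice structure. We make no claim of polynomial time when the dimension grows.

Several tools come from earlier work. Branching along thin directions is due to Lenstra [17]. Lemma 3 is a quantitative relative of the finiteness property of Morán, Dey and Vielma [20]; see also [8] on unbounded integer hulls. The parity argument goes back to Doignon [9], and bounds of $2^\ell$ are known for certificates of optimality [1,3]. We avoid constraint qualifications by facial reduction [6]. Khachiyan and Porkolab [13] solved integer optimization over convex semialgebraic sets in fixed dimension. Combined with [10], their theorem gives exact separation for bounded pure integer sets and approximate separation for bounded mixed integer sets. To our knowledge, exact separation in the unbounded mixed integer case is new.

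Section 2 collects definitions and preliminary facts. Section 3 proves the reduction to finite disjunctions, Section 4 derives the characterizations, and Section 5 presents the algorithms.

## 2 Notation and Preliminaries

We write $\operatorname{aff}$, $\operatorname{conv}$ and $\operatorname{ri}$ for affine hull, convex hull and relative interior. The adjoint of $A$ is $A^*$, and the dual of a cone $\Phi\subseteq E$ is $\Phi^*$. Put
$$
C=\{x\in\mathcal K:Ax\in Q\},\qquad \pi x=((Ax)_1,\dots,(Ax)_\ell),\qquad H=\overline{\operatorname{conv}}(S).
$$
Thus $S=\{x\in C:\pi x\in\mathbb Z^\ell\}$.

### 2.1 Classes of Valid Linear Inequalities

We identify the inequality $\langle\mu,x\rangle\ge\mu_0$, written $(\mu;\mu_0)$, with the affine function
$$s(x)=\langle\mu,x\rangle-\mu_0 .$$
It is *valid* for a set if $s\ge0$ there. Let $\vartheta(\mu)=\inf_{x\in S}\langle\mu,x\rangle$ and $S_\rho=\{x\in S:s(x)\le\rho\}$. Let $L$ be the space of affine functions that vanish on $S$, that is, of *valid equations*. The next two notions are those of [14,15].

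**Definition 1** A valid inequality $(\mu;\mu_0)$ with $\mu\ne0$ is *$\mathcal K$-minimal* if no valid inequality $(\nu;\nu_0)$ satisfies $\mu-\nu\in\mathcal K^*\setminus\{0\}$ and $\nu_0\ge\mu_0$.

**Definition 2** A valid inequality $s$ with $\mu\neq0$ is *extreme* if, whenever $s$ is a sum of two affine functions that are nonnegative on $S$, both belong to $\mathbb Rs+L$.

In other words, an extreme inequality is a valid equation or spans an extreme ray, modulo $L$, of the cone of valid inequalities. As shown in [14], $\mathcal K$-minimal inequalities exist only under the following condition. We use it only in the last assertion of Theorem 4.

**Assumption 1** No $\delta\in\mathcal K^*\setminus\{0\}$ vanishes on $S$.

For a set $T\subseteq\mathcal K$ on which $s\ge 0$, define
$$
W(T)=\{g\text{ affine}: |g|\le Ms\text{ on }T\text{ for some }M>0\},\qquad
F(T)=\{\delta\in\mathcal K^*:\langle\delta,\cdot\rangle\in W(T)\}.
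$$
Then $W(T)$ is a linear space and $F(T)$ is a face of $\mathcal K^*$. Both turn finite unions of sets into intersections.

**Lemma 1** *A valid inequality $s$ with $\mu\ne0$ is $\mathcal K$-minimal if and only if $F(S)=\{0\}$. It is extreme if and only if $W(S)=\mathbb Rs+L$.*

*Proof* If $(\nu;\nu_0)$ is as in Definition 1, then $\mu-\nu\in F(S)$. If $0\neq\delta\in F(S)$, then $(\mu-\varepsilon\delta;\mu_0)$ is valid for small $\varepsilon>0$. Next, the two summands in Definition 2 lie in $W(S)$. Conversely, if $g\in W(S)$, then $(s\pm\varepsilon g)/2$ are such summands for small $\varepsilon>0$. □

The same definitions and lemma apply to any nonempty subset of $\mathcal K$ in place of $S$.

### 2.2 Lattice Flats and Lattice Width

A *flat* is the affine hull of a nonempty subset of $\mathbb Z^\ell$. For a flat $V$, put $Q_V=\{b\in Q:(b_1,\dots,b_\ell)\in V\}$ and define the *slice*
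$$
C_V=\{x\in C:\pi x\in V\}=\mathcal S(A,\mathcal K,Q_V).
$$
A slice has no integrality constraints. For $Y\subseteq V$ with $\operatorname{aff}Y=V$, the *width* of $Y$ is
$$
w_V(Y)=\inf\Big\{\sup_{y,y'\in Y}c^T(y-y'):\ c\in\mathbb Z^\ell\text{ nonconstant on }V\Big\}.
$$
We set $w_V(Y)=0$ if $\operatorname{aff}Y\ne V$. If $V$ is a point, then $w_V(V)=\infty$.

The flatness theorem [2, Chapter VII] gives an integer $\omega\ge1$, depending only on $\ell$, such that every polytope $Y\subseteq V$ with $w_V(Y)>\omega$ contains an integer point.

**Lemma 2** *Let $V$ be a flat, $Y\subseteq V$ and $t>0$.*

*(a) If $w_V(Y)>t$, then some finite subset of $Y$ has width greater than $t$.*

*(b) If $Y$ is convex, $t\ge2\omega$ and $w_V(Y)>2t$, then $w_V(Y\cap\mathbb Z^\ell)>t$.*

*(c) Every $Z\subseteq\mathbb Z^\ell$ is covered by finitely many flats $U$ with $w_U(Z\cap U)=\infty$.*

*Proof* Parts (a) and (b) are clear when $V$ is a point, so assume it is not.

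(a) Choose an affine basis of $V$ in $Y$. Up to functionals constant on $V$, only finitely many $c\in\mathbb Z^\ell$ vary by at most $t+1$ on this basis. For each nonconstant one, add two points of $Y$ at which its values differ by more than $t$.

(b) By (a) we may assume that $Y$ is a polytope. Let $c\in\mathbb Z^\ell$ be nonconstant on $V$, with maximizer $y^+$ and minimizer $y^-$ on $Y$. The polytopes $\frac34y^\pm+\frac14Y\subseteq Y$ have width greater than $\omega$, so each contains an integer point. The values of $c$ at these two points differ by at least $\frac12c^T(y^+-y^-)\ge\frac12w_V(Y)>t$. In particular, the integer points of $Y$ lie in no proper subflat of $V$.

(c) For nonempty $Z$, let $U=\operatorname{aff}Z$. If $w_U(Z)<\infty$, then $Z$ lies in finitely many flats of smaller dimension, and we use induction. □

## 3 Relation between Mixed Integer Sets and Finite Disjunctions

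We begin with an example in which finitely many values of the integer variables do not suffice to detect minimality.

*Example 1* Let $\mathcal K=\mathcal K_0\times\mathcal K_0$, where $\mathcal K_0=\{x\in\mathbb R^3:x_1,x_2\ge0,\ x_1x_2\ge x_3^2\}$ is a linear image of $\mathcal L^3$. Let $S$ consist of the points $(x;y)\in\mathcal K$ with $x_1,x_3\in\mathbb Z$ and
$$
x_1=y_1,\quad x_3+y_3=3,\quad 1\le x_3\le2,\quad x_2\ge2x_3-3,\quad y_2\ge2y_3-3 .
$$
Take $s=x_2+y_2-1$. If $x_3=1$, then $y_2\ge1$ and $x_2\ge1/x_1$. The case $x_3=2$ is symmetric. Hence $s\ge1/x_1>0$ on $S$. The inequality cuts off the point $x=y=(9,\frac14,\frac32)$ of $C$.

On any part of $S$ where $x_1$ is bounded, every affine function is bounded in absolute value by a multiple of $s$. So $s$ is not $\mathcal K$-minimal for such a part.

However, $S$ contains $(k,1/k,1;\,k,1,2)$ for all integers $k\ge5$. If $(\delta';\delta'')\in F(S)$, then $\langle\delta'',(5,1,2)\rangle\le\langle\delta'',(k,1,2)\rangle\le M/k$. Since $(5,1,2)\in\operatorname{int}\mathcal K_0$, we get $\delta''=0$, and by symmetry $\delta'=0$. Thus $s$ is $\mathcal K$-minimal for $S$. ◇

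In this example the variable $x_1$ can grow at no cost, so its integrality is irrelevant. The next definition makes this precise.

**Definition 3** A flat $V$ is *$\mu$-wide* if $w_V\big(\pi\{x\in C_V:\langle\mu,x\rangle\le\rho\}\big)=\infty$ for some $\rho\in\mathbb R$.

This is a condition on the continuous set $C_V$. Every point of $\pi S$ is a $\mu$-wide flat. There are no others when the sublevel sets of $\mu$ on $C$ are bounded. In Example 1, the lines $\mathbb R\times\{1\}$ and $\mathbb R\times\{2\}$ are also $\mu$-wide.

**Lemma 3** *Let $g$ be affine and nonnegative on $S$. Suppose that $g\le\gamma$ on a set $X\subseteq C_V$ with $w_V(\pi X)>t\omega$, where $t>1$. Then $g\ge-\gamma/(t-1)$ on $C_V$.*

*Proof* By Lemma 2(a) we may take $X$ finite. For $x\in C_V$, the set $(1-\frac1t)x+\frac1t\operatorname{conv}X$ lies in $C_V$, and its image under $\pi$ has width greater than $\omega$. It therefore contains a point of $S$. Evaluating $g$ there gives $0\le(1-\frac1t)g(x)+\gamma/t$. □

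**Lemma 4** *Let $s$ be valid for $S$. There is $\rho\ge1$ with $S_\rho\ne\emptyset$ such that every affine function $g$ bounded on $S_\rho$ satisfies $|g|\le M(1+s)$ on $S$ for some $M$.*

*Proof* Cover $\pi S$ by finitely many flats $U$ as in Lemma 2(c). For each of them choose a finite set $X_U\subseteq S\cap C_U$ with $w_U(\pi X_U)>2\omega$. Let $\rho-1$ be the largest value of $s$ on these finite sets.

Suppose $|g|\le\gamma$ on $S_\rho$. Given $x\in S\cap C_U$, put $\theta=1/(2+2s(x))\le\frac12$. By the flatness theorem, there is $y\in\operatorname{conv}X_U$ such that $x'=\theta x+(1-\theta)y$ lies in $S$. Since $s(x')\le\rho$ and $X_U\subseteq S_\rho$, we obtain $\theta|g(x)|\le|g(x')|+|g(y)|\le2\gamma$. Hence $|g(x)|\le4\gamma(1+s(x))$. □

**Theorem 1** *Let $(\mu;\mu_0)$ with $\mu\ne0$ be valid for the set $S$ in (1).*

*(a) For every $\mu$-wide flat $V$, the inequality is valid for $C_V$. Moreover, $C_V\subseteq\operatorname{aff}S$ and $W(S)\subseteq W(C_V)$.*

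*(b) There are finitely many $\mu$-wide flats $V_1,\dots,V_k$ such that $T=\bigcup_iC_{V_i}$ satisfies*
$$
\inf_{x\in T}\langle\mu,x\rangle=\vartheta(\mu),\qquad\operatorname{aff}T=\operatorname{aff}S,\qquad W(T)=W(S).
$$
*In particular, the inequality is $\mathcal K$-minimal, or extreme, for $S$ if and only if it is so for $T$.*

*Proof* (a) By Lemma 2(b), $w_V(\pi(S_\rho\cap C_V))=\infty$ for some $\rho$. Letting $t\to\infty$ in Lemma 3 shows that every affine function that is nonnegative on $S$ and bounded on $S_\rho$ is nonnegative on $C_V$. Apply this to $\langle\mu,\cdot\rangle-\vartheta(\mu)$, to $\pm g$ for $g\in L$, and to $Ms\pm g$ for $g\in W(S)$.

(b) Take $\rho$ from Lemma 4 and cover $\pi S_\rho$ by flats as in Lemma 2(c). These flats are $\mu$-wide. Add the points $\pi x$, where $x$ runs over an affine basis of $\operatorname{aff}S$ contained in $S$. Then $S_\rho\subseteq T$, and (a) gives the first two equations as well as $W(S)\subseteq W(T)$.

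Let $g\in W(T)$. Then $|g|\le Ms$ on $S_\rho$, so $g$ is bounded there. On $S\setminus S_\rho$ we have $s>1$, and Lemma 4 gives $|g|\le M'(1+s)\le2M's$. Thus $g\in W(S)$. The last assertion follows from Lemma 1. □

## 4 Characterization of $\mathcal K$-minimal and Extreme Inequalities

Fix a valid inequality $(\mu;\mu_0)$ with $\mu\neq0$. For a $\mu$-wide flat $V$, let $\Phi_V$ be the smallest face of $\mathcal K$ containing $C_V$. Then $C_V$ meets $\operatorname{ri}\Phi_V$. Since $Q_V$ is a polyhedron, Lagrange duality [21, Theorem 28.2] shows that an affine function $g$ is nonnegative on $C_V$ if and only if
$$
g=\langle\zeta,\cdot\rangle+h(A\,\cdot)\quad\text{for some }\zeta\in\Phi_V^*\text{ and some affine }h\text{ with }h\ge0\text{ on }Q_V.\tag{2}
$$
If $\mathcal K$ is polyhedral, (2) also holds with $\Phi_V=\mathcal K$, and this choice may be used below.

By Theorem 1(a), the convex set of multipliers
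$$
\Lambda_V=\{\lambda\in\mathbb R^m:\ \mu-A^*\lambda\in\Phi_V^*,\ \ \lambda^Tb\ge\mu_0\ \ \forall b\in Q_V\}
$$
is nonempty. Choose any $\lambda_V\in\operatorname{ri}\Lambda_V$, and put $\zeta_V=\mu-A^*\lambda_V$ and $h_V(b)=\lambda_V^Tb-\mu_0$. Define
$$
\begin{aligned}
F_V&=\{\delta\in\mathcal K^*:\ \zeta_V-\varepsilon\delta\in\Phi_V^*\text{ for some }\varepsilon>0\},\\
W_V&=\{\langle y,\cdot\rangle+h(A\,\cdot):\ h\text{ affine},\ M\zeta_V\pm y\in\Phi_V^*\text{ and }|h|\le Mh_V\text{ on }Q_V\text{ for some }M>0\}.
\end{aligned}
$$

**Proposition 1** *For every $\mu$-wide flat $V$, we have $F(C_V)=F_V$ and $W(C_V)=W_V$.*

*Proof* We have $s=\langle\zeta_V,\cdot\rangle+h_V(A\,\cdot)$, and both terms are nonnegative on $C_V$. This gives $F_V\subseteq F(C_V)$ and $W_V\subseteq W(C_V)$.

For each $\lambda\in\Lambda_V$, we can write $\lambda_V=\theta\lambda+(1-\theta)\lambda'$ with $0<\theta\le1$ and $\lambda'\in\Lambda_V$. Therefore
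$$
\zeta_V-\theta(\mu-A^*\lambda)\in\Phi_V^*,\qquad h_V(b)\ge\theta(\lambda^Tb-\mu_0)\quad\forall b\in Q_V.\tag{3}
$$
If $\delta\in F(C_V)$, then (2), applied to $s-\varepsilon\langle\delta,\cdot\rangle$ for small $\varepsilon>0$, gives $\lambda\in\Lambda_V$ with $\mu-A^*\lambda-\varepsilon\delta\in\Phi_V^*$. By (3), $\delta\in F_V$.

If $g\in W(C_V)$, scale it so that $s\pm g\ge0$ on $C_V$, and represent these two functions by $(\zeta^\pm,h^\pm)$ as in (2). The average of the two pairs represents $s$, so it comes from some $\lambda\in\Lambda_V$. Half their difference represents $g$. By (3), it satisfies the conditions in the definition of $W_V$ with $M=1/\theta$. □

Let $r(\mathcal K)$ be the largest number of strict inclusions in a chain of nonempty faces of $\mathcal K^*$. It equals $n$ for $\mathbb R^n_+$ and for the semidefinite cone $\mathcal S^n_+$, and it equals $2$ for $\mathcal L^n$, $n\ge2$.

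**Proposition 2** *The face $F(S)$ is the intersection of at most $\min\{2^\ell,r(\mathcal K)\}$ faces $F_V$ with $V$ $\mu$-wide.*

*Proof* By Theorem 1 and Proposition 1, every $F_V$ contains $F(S)$, and $F(S)=F_{V_1}\cap\dots\cap F_{V_k}$ for some finite family. Take $k$ as small as possible. The partial intersections then form a strictly decreasing chain of faces, so $k\le r(\mathcal K)$.

Suppose $k>2^\ell$. Then two of the flats, say $V_1$ and $V_2$, contain integer points that are congruent modulo 2. Hence $V=\frac12(V_1+V_2)$ is a flat, and $C_V\supseteq\frac12(C_{V_1}+C_{V_2})$. The flat $V$ is $\mu$-wide. Indeed, the average of the two projected sublevel sets spans $V$, and a functional that is nonconstant on $V$ is nonconstant on $V_1$ or on $V_2$.

Write $\sigma(U)=\inf_{C_U}s\ge0$, and assume $\sigma(V_1)\le\sigma(V_2)$. If $\delta\in F_V$, then for some $M$,
$$\langle\delta,x_1\rangle+\langle\delta,x_2\rangle\le M(s(x_1)+s(x_2))\qquad\forall x_1\in C_{V_1},\ x_2\in C_{V_2}.$$
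Both terms on the left are nonnegative, so
$$
\langle\delta,x_1\rangle\le M(s(x_1)+\sigma(V_2)),\qquad\langle\delta,x_2\rangle\le M(s(x_2)+\sigma(V_1))\le2Ms(x_2).
$$
Thus $F_V\subseteq F_{V_2}$. If $\sigma(V_2)=0$ or $\sigma(V_1)>0$, then also $F_V\subseteq F_{V_1}$, contrary to the choice of $k$. Hence $\sigma(V_1)=0<\sigma(V_2)$, and $\sigma(V)\le\sigma(V_2)/2$. Replacing $V_2$ by $V$ preserves the intersection and strictly decreases $\sum_i\sigma(V_i)$.

This step can be repeated indefinitely. Fix a point in each original flat. Every flat produced meets the convex hull of these points, and its direction space is a sum of original direction spaces. Only finitely many flats with a given direction space meet a bounded set. So only finitely many families can occur, a contradiction. □

**Theorem 2** *Let $\mathcal K$ be any regular cone, and let $(\mu;\mu_0)$ with $\mu\ne0$ be valid for the set $S$ in (1).*

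*(a) The inequality is $\mathcal K$-minimal if and only if there are $k\le\min\{2^\ell,r(\mathcal K)\}$ $\mu$-wide flats with $F_{V_1}\cap\dots\cap F_{V_k}=\{0\}$.*

*(b) It is extreme if and only if there are $k\le\dim E$ $\mu$-wide flats with $W_{V_1}\cap\dots\cap W_{V_k}=\mathbb Rs+L$.*

*Proof* Every $F_V$ contains $F(S)$, so (a) follows from Lemma 1 and Proposition 2. Every $W_V$ contains $W(S)\supseteq\mathbb Rs+L$, and finitely many of these spaces intersect in $W(S)$. As $W(S)$ has codimension at most $\dim E$ in the space of affine functions, that many suffice. Now apply Lemma 1. □

For the cones most used in practice, condition (a) has a primal form. Define the *contact face* $G_V=\{x\in\Phi_V:\langle\zeta_V,x\rangle=0\}$.

**Corollary 1** *Let $\mathcal K$ be a product of orthants, second-order cones and semidefinite cones. A valid inequality with $\mu\neq0$ is $\mathcal K$-minimal if and only if $G_{V_1}+\dots+G_{V_k}$ meets $\operatorname{int}\mathcal K$ for some $k\le\min\{2^\ell,r(\mathcal K)\}$ $\mu$-wide flats.*

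*Proof* A convex subcone of $\mathcal K$ meets $\operatorname{int}\mathcal K$ exactly when no nonzero element of $\mathcal K^*$ vanishes on it. It therefore suffices to show that $F_V=\mathcal K^*\cap G_V^\perp$. This can be checked on each factor, and we drop the subscript $V$.

For $\mathcal S^n_+$, including $\mathbb R_+=\mathcal S^1_+$, the face $\Phi$ consists of the positive semidefinite matrices with range in some subspace $P$. The form $\zeta$ is positive semidefinite on $P$. Let $P_0\subseteq P$ be its kernel there. For $\delta\succeq0$, the form $\zeta-\varepsilon\delta$ is positive semidefinite on $P$ for small $\varepsilon>0$ exactly when $\delta$ vanishes on $P_0$, that is, when $\delta\perp G$.

For $\mathcal L^n$, the claim is immediate if $\Phi$ is $\{0\}$ or a ray. If $\Phi=\mathcal L^n$, both sides equal $\mathcal L^n$ when $\zeta$ is an interior point, and both equal $\mathbb R_+\zeta$ otherwise. □

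It is known that tight points with an interior sum imply minimality [14]. Corollary 1 shows that this test becomes exact when tight points are replaced by contact faces. Example 1 has no tight point, but its two lines have contact faces $\mathbb R_+e_1\times\mathcal K_0$ and $\mathcal K_0\times\mathbb R_+e_1$, whose sum is $\mathcal K$. The kernel condition in the proof is familiar from the study of the Löwner order [23].

**Corollary 2** *Suppose that $\mathcal K$ is polyhedral, or that the slice of every $\mu$-wide flat meets $\operatorname{int}\mathcal K$, and take $\Phi_V=\mathcal K$. A valid inequality with $\mu\ne0$ is $\mathcal K$-minimal if and only if, for some $k\le\min\{2^\ell,r(\mathcal K)\}$ $\mu$-wide flats, $\mu$ is a minimal upper bound of $A^*\lambda_{V_1},\dots,A^*\lambda_{V_k}$ in the order induced by $\mathcal K^*$.*

*Proof* The vector $\mu-\delta$ is an upper bound exactly when $\zeta_{V_i}-\delta\in\mathcal K^*$ for all $i$. Apply Theorem 2(a). □

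*Remark 1* For $\mathcal K=\mathbb R^n_+$, the condition of Corollary 2 reads $\mu_j=\max_i\lambda_{V_i}^TA_j$ for every column $A_j$. Sublinearity is the same equation with the maximum taken over all $\lambda$ with $A^T\lambda\le\mu$ [15, Theorem 1]. For $\mathcal K=\mathcal L^n$, where sublinearity is vacuous, the condition says that some $\zeta_V$ is zero or that two of them span different boundary rays of $\mathcal L^n$. ◇

*Remark 2* The bound in Theorem 2(a) is attained for $\mathbb R^n_+$, for all $n$ and $\ell$. Let $k=\min\{2^\ell,n\}$ and choose distinct $v_1,\dots,v_k\in\{0,1\}^\ell$. Impose $\sum_{j\le k}x_j=1$, $\sum_{j\le k}x_jv_j\in\mathbb Z^\ell$, and $x_j=1$ for $j>k$. Then $\sum_{j\le k}x_j\ge1$ is minimal, and the $\mu$-wide flats are the points $v_j$. None can be omitted, because $e_j\in F_{\{v_i\}}$ for $i\ne j$. ◇

## 5 Recognition and Separation in Fixed Dimension

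In this section $E=\mathbb R^n$, $\ell$ and $\mathcal K$ are fixed, and $\mathcal K$ is semialgebraic and defined over $\mathbb Q$. The input consists of a rational matrix $A$, rational inequalities for $Q$, and a rational inequality or point. Its length is $N$.

Call a first-order formula over the reals *short* if its coefficients are rational and its degrees and number of variables are bounded by constants. We use two known results.

**(F1)** Given a short formula, one can in polynomial time compute an equivalent quantifier-free formula of constant degree, and find a solution with algebraic coordinates of constant degree or decide that none exists [4, Chapters 13 and 14]. In particular, a nonzero number defined by a short formula of length $N'$ has absolute value between $2^{-\operatorname{poly}(N')}$ and $2^{\operatorname{poly}(N')}$.

**(F2)** If the solution set of a short formula is convex, not necessarily closed or bounded, then one can in polynomial time find an integer solution or decide that none exists [13].

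Let $X\subseteq C$ be convex and given by a short formula. Applying (F2) to $\pi X$, and then (F1), we can find a point of $S\cap X$ or decide that there is none. This tests validity.

It also gives an affine basis $x_0,\dots,x_d\in S$ of $\operatorname{aff}S$: we repeatedly search both open sides of each equation defining the affine hull of the points found so far. Thus $L$ can be computed in polynomial time.

### 5.1 Recognition of $\mathcal K$-minimal and Extreme Inequalities

The cover used in the proof of Theorem 1 can be large. For computation we replace infinite width by a finite threshold.

**Lemma 5** *Let $Y_\eta\subseteq\mathbb R^\ell$, $\eta>0$, be convex sets that increase with $\eta$ and are given by one short formula in $(\eta,z)$. In polynomial time one can find at most $(4\omega+3)^\ell$ flats $V$ that cover $Y_\eta\cap\mathbb Z^\ell$ for some $\eta>0$ and satisfy $w_V(Y_\eta\cap V\cap\mathbb Z^\ell)>2\omega$ for all $\eta>0$.*

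*Proof* We process flats recursively, starting with $\mathbb R^\ell$. Identify the current flat $V$ and its integer points with $\mathbb R^j$ and $\mathbb Z^j$. As $\eta\downarrow0$, the spaces $\operatorname{aff}(Y_\eta\cap V)$ stabilize at their intersection $P$, which has a short formula. If $P\ne V$, compute $\operatorname{aff}(P\cap\mathbb Z^j)$ by (F2), and process it if it is nonempty.

If $P=V$, consider
$$
\{(c,\beta):\ \exists\eta>0\ \ \forall z\in Y_\eta\cap V,\ \ \beta\le c^Tz\le\beta+4\omega+2\}.
$$
This is a nested union of convex sets, hence convex. Apply (F2) to its intersections with the halfspaces $\pm c_i\ge1$ to search for an integer point with $c\ne0$.

If there is one, process those hyperplanes $c^Tz=\beta,\dots,\beta+4\omega+2$ that contain integer points. If there is none, then $w_V(Y_\eta\cap V)>4\omega$ for all $\eta$. In that case we output $V$, which has the required width by Lemma 2(b).

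Each step preserves the cover for small $\eta$, and the recursion has depth at most $\ell$. □

Apply Lemma 5 to the constant family $\pi C$, and call the resulting collection of flats $\mathcal U$. Their slices cover $S$. By Lemma 2(a) and Lemma 3 with $t=2$,
$$
\text{every affine function that is nonnegative on }S\text{ is bounded below on each }C_U,\ U\in\mathcal U.\tag{4}
$$

**Theorem 3** *For fixed $\ell$ and a fixed semialgebraic regular cone $\mathcal K$ defined over $\mathbb Q$, one can decide in polynomial time whether a rational inequality is $\mathcal K$-minimal, and whether it is extreme, for a set (1) with rational data.*

*Proof* First test validity. Then let $\mathcal V$ be the collection given by Lemma 5 for $Y_\eta=\pi\{x\in C:s(x)\le\eta\}$. We claim that $g\in W(S)$ if and only if, for some $M>0$,
$$
|g|\le Ms\ \text{ on }C_V\ \ (V\in\mathcal V),\qquad Ms\pm g\ \text{ are bounded below on }C_U\ \ (U\in\mathcal U).\tag{5}
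$$
Suppose $|g|\le Ms$ on $S$. The second condition follows from (4). Lemma 3 with $t=2$ and $X=S_\eta\cap C_V$ gives $Ms\pm g\ge-2M\eta$ on $C_V$ for every $\eta>0$, which is the first condition.

Conversely, the first condition gives $|g|\le Ms$ on $S_\eta$ for some $\eta>0$. The second gives $|g|\le Ms+\gamma$ on $S$ for some $\gamma\ge0$, and hence $|g|\le(M+\gamma/\eta)s$ on $S\setminus S_\eta$. This proves the claim.

Condition (5) is a short formula for $W(S)$ of polynomial length. So (F1) decides both conditions of Lemma 1. □

### 5.2 Separation by Extreme Inequalities

**Theorem 4** *Under the assumptions of Theorem 3, there is a polynomial time algorithm that, given a rational point $\bar x$, either verifies that $\bar x\in H$ or returns an extreme inequality violated by $\bar x$. The coefficients of this inequality are algebraic numbers of constant degree. If Assumption 1 holds and $\bar x\in\mathcal K$, the inequality is also $\mathcal K$-minimal.*

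The algorithm follows the segment from an inner point toward $\bar x$ and finds where it leaves $H$. The inner point is chosen so that the segment leaves every inner approximation we use at a smooth boundary point. A pigeonhole argument then shows that integer points of polynomial size determine the exit from $H$ exactly.

*Proof* If $\bar x\notin\operatorname{aff}S$, return a violated side of a valid equation. It has $W(S)=L$, so it is extreme, and it is $\mathcal K$-minimal under Assumption 1.

Otherwise replace $C$ by $C\cap\operatorname{aff}S$, and compute $\mathcal U$ for this set. Lemmas 3 and 5 still apply, since the new set is convex and has a short formula. Use affine coordinates in which $\operatorname{aff}S=\mathbb R^d$, $x_0=0$ and $x_j=e_j$. We may assume $d\ge1$. Let $\Delta=\operatorname{conv}\{0,e_1,\dots,e_d\}$, and let $B_\tau$ be the closed ball of radius $\tau$ about $0$.

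A fixed linear functional dominates the original norm on $\mathcal K$. So in the new coordinates $\|x\|$ is dominated on $S$ by an affine function with coefficients of absolute value at most $2^{\operatorname{poly}(N)}$. Hence there is an integer $\Gamma=2^{\operatorname{poly}(N)}$ such that every convex combination of points $y_j\in S$ satisfies
$$
\Big\|\sum_jp_jy_j\Big\|\le\|\bar x\|+2\quad\Longrightarrow\quad\sum_jp_j\|y_j\|\le\Gamma.\tag{6}
$$
Let $R$ be the closure of the sum of the recession cones of the slices $C_U$, $U\in\mathcal U$. By (4), $H+R\subseteq H$. For finite $Z\subseteq\mathbb Z^\ell$, put
$$
H(Z)=\overline{\operatorname{conv}\big(\Delta\cup\{x\in C:\pi x\in Z\}\big)+R}\ \subseteq H.
$$
This set has a short formula when $|Z|\le d+2$.

**Step 1: Choice of the inner point.** Let $|Z|\le d+1$. The boundary points of $H(Z)$ with more than one supporting hyperplane have $(d-1)$-dimensional measure zero [22, Section 2.2]. They form a semialgebraic set $\Sigma$, so $\dim\Sigma\le d-2$. Therefore
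$$\{\bar x+u(y-\bar x):y\in\Sigma,\ u\in\mathbb R\}\tag{7}$$
has empty interior. By (F1), each point of (7) is a zero of a nonzero rational polynomial of degree at most $D$, where the constant $D\ge1$ depends neither on $Z$ nor on the input. Put
$$
\alpha=2^{1/(D+1)^d},\qquad x^\circ=\tfrac1{2d+1}\big(\alpha,\alpha^{D+1},\dots,\alpha^{(D+1)^{d-1}}\big).
$$
At $x^\circ$, the monomials of degree at most $D$ are nonzero rational multiples of distinct powers $\alpha^j$ with $j<(D+1)^d$. These powers are linearly independent over $\mathbb Q$. So $x^\circ$ lies in none of the sets (7). Also, $\Delta$ contains a ball of constant rational radius $r_0\le1$ about $x^\circ$.

Let $y(t)=x^\circ+t(\bar x-x^\circ)$. For closed convex $G\supseteq\Delta$, let $t(G)=\max\{t\in[0,1]:y(t)\in G\}$. If $y(t)$ is within distance $\eta$ of $G$, then $(r_0y(t)+\eta x^\circ)/(r_0+\eta)\in G$. Thus, for $t\in[0,1]$,
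$$
\operatorname{dist}(y(t),G)\le\eta\quad\Longrightarrow\quad t(G)\ge t-\eta/r_0.\tag{8}
$$
Write $t(Z)=t(H(Z))$. If $|Z|\le d+1$ and $t(Z)<1$, then $y(t(Z))\notin\Sigma$. So there is a unique affine function $s_Z$ that is nonnegative on $H(Z)$, vanishes at $y(t(Z))$, and has $s_Z(x^\circ)=1$. It satisfies $s_Z(\bar x)<0$.

Call such a set $Z$ *decisive* if $t(Z)=1$ or $s_Z$ is valid for $S$. This can be tested in polynomial time, and a decisive set solves the problem:

- If $t(Z)=1$, then $\bar x\in H$.
- If $s_Z$ is valid, then any two valid summands of $s_Z$ are nonnegative on $H(Z)$ and vanish at $y(t(Z))$. They are therefore multiples of $s_Z$, so any extension of $s_Z$ to $E$ is extreme.

In the second case, suppose Assumption 1 holds. A nonzero $\delta\in F(S)$ would agree on $\operatorname{aff}S$ with a positive multiple of $s_Z$. This gives $\langle\delta,\bar x\rangle<0$, which is impossible for $\bar x\in\mathcal K$. So the inequality is then $\mathcal K$-minimal. It remains to find a decisive set.

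**Step 2: A gap for sets that are not decisive.** Let $\tau\ge1$ be an integer, and suppose that $Z\subseteq\pi(S\cap B_\tau)$ has at most $d+1$ elements and is not decisive. By (F2), there is $z\in\mathbb Z^\ell$ of length $\operatorname{poly}(N+\log\tau)$ such that $s_Z(x)<0$ for some $x\in C$ with $\pi x=z$.

By the uniqueness of $s_Z$, the set $H(Z\cup\{z\})$ has no supporting hyperplane at $y(t(Z))$. Hence $t(Z\cup\{z\})-t(Z)>0$. This difference is defined by a short formula, so (F1) gives
$$
t(Z)\le t(H)-\gamma(\tau),\qquad\text{where }\gamma(\tau)=2^{-\operatorname{poly}(N+\log\tau)}\le1\tag{9}
$$
is rational and independent of $Z$.

**Step 3: Choice of the scale.** Define the convex body $G_\tau=\operatorname{conv}(S\cap B_\tau)+(R\cap B_\Gamma)$. Let $\tau_0=1$. For $i=0,\dots,d+1$, put $\varepsilon_i=r_0\gamma(\tau_i)/(3\Gamma+3)$, and choose an integer $\tau_{i+1}>\tau_i$ such that
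$$
x\in\bigcup_{U\in\mathcal U}C_U,\ \ \|x\|>\tau_{i+1}\quad\Longrightarrow\quad\operatorname{dist}(x,R)\le\varepsilon_i\|x\|.
$$
Such a number exists because every limit direction of a closed convex set is a recession direction. By (F1), one of polynomial length can be computed. There are constantly many steps, so all $\tau_i$ have length $\operatorname{poly}(N)$.

We claim that for some $i\le d+1$,
$$t(G_{\tau_i})\ge t(H)-\gamma(\tau_i)/3.\tag{10}$$
Choose a convex combination $\sum_{j=0}^dp_jy_j$ of points of $S$ within distance $\min_i\varepsilon_i$ of $y(t(H))$. One of the $d+2$ intervals $(\tau_i,\tau_{i+1}]$ contains none of the $d+1$ norms $\|y_j\|$.

For this $i$, replace each $y_j$ with $\|y_j\|>\tau_{i+1}$ by its projection onto $R$, which has no larger norm. Since $0\in S$, (6) shows that the new combination lies in $G_{\tau_i}$ and has moved by at most $\varepsilon_i\Gamma$. Now (8) gives (10).

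**Step 4: Finding a decisive set.** For each $i$, let $G=G_{\tau_i}$ and $\eta=r_0\gamma(\tau_i)/15$. We can maximize a rational linear function over $G$ to any accuracy in polynomial time, using bisection with (F2) over $S\cap B_{\tau_i}$ and (F1) over $R\cap B_\Gamma$. Each answer approximates a known point $x+v$ with $x\in S\cap B_{\tau_i}$ and $v\in R\cap B_\Gamma$. We record these points.

Weak optimization over a convex body yields a weak membership test in oracle-polynomial time [10, Section 4.4]. For a rational point $y$, the test correctly asserts either that $\operatorname{dist}(y,G)\le\eta$, or that the ball of radius $\eta$ about $y$ is not contained in $G$. We apply it to rational points within distance $\eta$ of $y(t)$.

If $t\le t(G)-2\eta/r_0$, then $G$ contains the ball of radius $2\eta$ about $y(t)$, and the first answer is forced. Bisection therefore finds $\hat t\ge t(G)-3\eta/r_0$ such that $\hat t=0$ or the first answer is given at $\hat t$.

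Let $G'\subseteq G$ be the convex hull of $\Delta$ and the recorded points. Every optimization answer that was used is also correct for $G'$. Hence the membership answers are correct for $G'$ as well, and $\operatorname{dist}(y(\hat t),G')\le2\eta$. By Carathéodory's theorem and (8), some set $Z$ of at most $d+1$ recorded vectors $\pi x$ satisfies
$$
t(Z)\ge t(G)-5\eta/r_0=t(G)-\gamma(\tau_i)/3.
$$
For the index in (10), this gives $t(Z)>t(H)-\gamma(\tau_i)$, so $Z$ is decisive by (9). The algorithm tests, for every $i$, all sets of at most $d+1$ recorded vectors. There are polynomially many. □

*Remark 3* The bounds in (F1) and (F2) are effective in every dimension. The same procedures therefore terminate when $\ell$ and a formula for $\mathcal K$ are part of the input. In particular, $\mathcal K$-minimality, extremality and membership in the closed hull are decidable for all rational mixed integer second-order cone and semidefinite programs. ◇
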